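# A Short Proof of the Symmetry Bound for Finite Adaptability in Multi-stage Stochastic and Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

Bertsimas, Goyal and Sun proved that finitely adaptable solutions approximate a class of multi-stage linear problems within a factor $1+\rho/s$, where $s$ is the symmetry and $\rho$ the translation factor of the uncertainty sets. These problems have continuous variables, "$\ge$" constraints and a finite optimal value. Their right-hand sides lie in compact convex subsets of the nonnegative orthant, one for each node of a network. In the stochastic case, the mean at each node must dominate the point of symmetry. We give a shorter proof under the same hypotheses. If the right-hand sides of all nodes are drawn in advance, every fully-adaptable policy becomes a finitely adaptable one. The stages then play no further role, and the theorem follows from one geometric inequality and one expectation.

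*Key words:* multi-stage stochastic optimization; adaptive optimization; finite adaptability; information relaxation

*MSC2000 Subject Classification:* Primary: 90C15, 90C47

## 1. Introduction.

In a multi-stage problem under uncertainty, each decision may depend on everything observed so far. This holds both for stochastic optimization, which minimizes the expected cost, and for adaptive optimization, which minimizes the worst-case cost (see Ben-Tal et al. [1]). Such policies are hard to compute. Bertsimas and Caramanis [2] therefore proposed *finitely adaptable* solutions, which choose from a finite list of decisions prepared in advance.

Bertsimas and Goyal [3] showed that a static solution loses at most a factor of two in a two-stage stochastic problem with nonnegative right-hand sides, provided that the uncertainty set and the measure are symmetric. Bertsimas, Goyal and Sun [4] extended this to general convex sets and to any number of stages. Their main result, [4, Theorem 5.1], is the bound $1+\rho/s$ for the multi-stage stochastic problem. We know of no earlier simplification of its proof. Thomä et al. [8] later obtained bounds for a different class of multi-stage policies, in the worst-case setting.

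In this paper, we show that the multi-stage bound needs no multi-stage argument. We keep two ideas of [4]: reflecting through the point of symmetry, and scaling the average of a policy. Averaging to obtain bounds goes back to Madansky [6], and Wright [9] develops it for multi-stage problems. What we add is a reduction that reveals the right-hand sides of *all* nodes, visited or not, and keeps the path hidden. Drawing random choices in advance is a standard device, related to the principle of deferred decisions [7]. Revealing them is an information relaxation in the sense of Brown et al. [5]. We claim only its use to simplify this theorem. No result from these papers is assumed below.

## 2. Models and preliminaries.

The model is that of [4], in lighter notation.

**2.1 Multi-stage optimization models.** The uncertainty is described by a finite directed network with node set $\mathcal N$, arranged in $K-1$ layers, with a single root in the first layer. Each node $v$ carries a nonempty compact convex set $\mathcal U_v\subset\mathbb R^m_+$ and a probability measure $\mu_v$ on it. Let $\mathcal P$ be the set of paths $P=(v_1,\dots,v_{K-1})$ from the root to the last layer.

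Path $P$ occurs with probability $\pi_P$, the product of its transition probabilities. Given $P$, the right-hand sides $\omega=(b_1,\dots,b_{K-1})$ have law $\mu_P=\mu_{v_1}\times\dots\times\mu_{v_{K-1}}$. We write $P[k]$ and $\omega[k]$ for the first $k$ entries.

A *policy* consists of a first-stage decision $x\in X$ and later decisions $y_k(\omega[k],P[k])\in Y_k$. Each of $X,Y_1,\dots,Y_{K-1}$ is a product of copies of $\mathbb R$ and $\mathbb R_+$. The constraint is

$$Ax+\sum_{k=1}^{K-1}B_k\,y_k(\omega[k],P[k])\ \ge\ \sum_{k=1}^{K-1}b_k, \tag{2.1}$$

and the cost is $c^Tx+\sum_k d_k^Ty_k(\omega[k],P[k])$. The data $A,B_k,c,d_k$ may have any signs.

In the *stochastic problem*, a policy is feasible if, for every $P$, it is $\mu_P$-integrable and satisfies (2.1) for $\mu_P$-a.e. $\omega$. Integrability is a standing assumption of [4]. The infimum of the expected cost is $z_{\rm Stoch}$.

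In the *adaptive problem*, (2.1) must hold for every $P$ and every $\omega\in\mathcal U_{v_1}\times\dots\times\mathcal U_{v_{K-1}}$. The infimum of the worst-case cost is $z_{\rm Adapt}$.

**2.2 Finitely adaptable solutions.** The solutions used in [4] are the policies that depend on the path alone. We call them *plans*. A plan is a finite vector $w=(x,(y_Q)_Q)$, with $x\in X$ and one decision $y_Q\in Y_k$ for each path prefix $Q$ of length $k$. It has at most $|\mathcal P|$ decisions in each stage, and for $K=2$ it is a static solution. Plans form a closed convex cone $W$. The cost of a plan on path $P$ and its expected cost are the linear functions

$$f_P(w)=c^Tx+\sum_k d_k^Ty_{P[k]},\qquad f(w)=\sum_{P}\pi_Pf_P(w).$$

A *table* $\xi=(\xi_v)_{v\in\mathcal N}$ assigns a right-hand side to every node. A plan *covers* $\xi$ if

$$Ax+\sum_kB_ky_{P[k]}\ \ge\ \sum_{v\in P}\xi_v\qquad\text{for all }P\in\mathcal P .$$

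We abbreviate this system as $Mw\ge L\xi$. The matrix $L$ has entries in $\{0,1\}$, so it preserves inequalities.

**2.3 Symmetry and the translation factor.** The symmetry of a point $a\in\mathcal U_v$ is the largest $\alpha\in[0,1]$ such that $a+\alpha(a-b)\in\mathcal U_v$ for all $b\in\mathcal U_v$. A *point of symmetry* $u_v$ maximizes this quantity. Its symmetry $s_v$ is positive, as is that of any relative interior point. The *translation factor* $\rho_v$ is the least $\alpha\ge0$ such that $\mathcal U_v-(1-\alpha)u_v\subset\mathbb R^m_+$. Thus, for all $b\in\mathcal U_v$,

$$u_v+s_v(u_v-b)\in\mathcal U_v\qquad\text{and}\qquad b\ge(1-\rho_v)u_v. \tag{2.2}$$

Let $u=(u_v)_v$, $s=\min_vs_v$, $\rho=\max_v\rho_v$ and $\tau=1+\rho/s$.

## 3. Our contributions.

The bounds in this paper are due to [4]. Our contribution is the simpler proof.

**Stochastic optimization.** Theorem 4.1 is [4, Theorem 5.1], and its case $K=2$ is [4, Theorem 4.1]. The proof is simpler in three ways.

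(i) The proof in [4] averages an optimal policy path by path, under a different measure for each path. It relies implicitly on these averages agreeing wherever two paths share a prefix. It then extends the result to a full policy and checks feasibility and cost again. We reach the same solution by taking one expectation of one finite vector. There is no consistency to check, and no optimal policy is needed.

(ii) The geometric part of [4] is a chain of three results (Lemmas 2.3, 2.4 and 5.1) that passes through a translated copy of the uncertainty set. We substitute the first statement of (2.2) into the second.

(iii) The two-stage and multi-stage theorems have separate proofs in [4]. After our reduction they are the same statement.

**Adaptive optimization.** Using the single table $u$ in place of a random table gives [4, Theorem 6.1]. It also gives the bound $\tau^2$ of [4, Theorem 6.2] for uncertain costs, provided that the later decisions and the first-stage cost are nonnegative. An example shows that this second bound fails without sign conditions.

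**Outline.** Section 4 proves the main theorem and its tightness. Section 5 treats the adaptive problem, and Section 6 treats conic and integer constraints.

## 4. Multi-stage stochastic problem under RHS uncertainty.

**Theorem 4.1** (Bertsimas, Goyal and Sun [4]). *Suppose that $z_{\rm Stoch}$ is finite and that $\mathbb E_{\mu_v}[b]\ge u_v$ for every node $v$. Then there is a finitely adaptable solution, with at most $|\mathcal P|$ decisions in each stage, that satisfies (2.1) for every realization and has expected cost at most $(1+\rho/s)\,z_{\rm Stoch}$. It is computed by the linear program (4.1).*

**4.1 Algorithm.** Let $h$ be the table of coordinatewise maxima, $h_{v,i}=\max_{b\in\mathcal U_v}b_i$. Solve

$$z_{\mathcal A}=\min\{f(w):\ w\in W,\ Mw\ge Lh\}. \tag{4.1}$$

This takes $m|\mathcal N|$ linear maximizations over the uncertainty sets and one linear program with $m|\mathcal P|$ constraints besides the sign constraints. It is efficient in the same sense as the algorithm of [4]: its size is polynomial in $|\mathcal P|$, which can be exponential in the size of the network.

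**4.2 Proof of Theorem 4.1.** For $b\in\mathcal U_v$, (2.2) gives $u_v+s_v(u_v-b)\ge(1-\rho_v)u_v$. That is, $b\le(1+\rho_v/s_v)u_v$. Since $u_v\ge0$, we obtain

$$h\le\tau u. \tag{4.2}$$

Take any feasible policy, with expected cost $z$. Draw a table $\xi$ in advance, with independent entries $\xi_v\sim\mu_v$, and let $\xi_Q$ list its entries along a prefix $Q$. Once $\xi$ is fixed, the policy depends on the path alone. It is therefore a plan $w(\xi)$, with the same $x$ and with $y_Q=y_k(\xi_Q,Q)$. For every path $P$, the list $\xi_P$ has law $\mu_P$. Hence $w(\xi)$ is integrable, covers $\xi$ almost surely, and has $\mathbb E f(w(\xi))=z$. The plan $\bar w=\tau\,\mathbb E\,w(\xi)\in W$ then satisfies

$$M\bar w\ \ge\ \tau L\,\mathbb E\xi\ \ge\ \tau Lu\ \ge\ Lh,\qquad f(\bar w)=\tau z. \tag{4.3}$$

So (4.1) is feasible, and taking the infimum over policies gives $z_{\mathcal A}\le\tau z_{\rm Stoch}$.

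Finally, every plan that covers $h$ is a policy satisfying (2.1) for every realization. Thus $z_{\mathcal A}\ge z_{\rm Stoch}>-\infty$, so the linear program attains its minimum, and any minimizer is the required solution. $\square$

We make three remarks on the proof.

(i) By (4.3), the proof also applies with $h$ replaced by $\tau u$, which is the program (5.2) of [4]. The version with $h$ is at least as good, and it does not require computing $u$, $s$ or $\rho$.

(ii) Inequality (4.3) holds for any random table with $\mathbb E\xi\ge u$ and any integrable random plan that covers it almost surely. The bound therefore survives if the entries of the table are correlated, as long as the table is independent of the path. It also holds against a decision-maker who sees the whole table, but not the path, before choosing $x$.

(iii) The numbers $\min_v s_v$ and $\max_v\rho_v$ are exactly the symmetry and the translation factor of $u$ in the product $\prod_v\mathcal U_v$. The multi-stage theorem is thus the static bound for this one set, which explains why the number of stages does not appear in it.

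**4.3 Tightness of the bound.** Tightness is [4, Theorem 4.2], proved there with $L_p$-balls. The budgeted sets, also studied in [4], allow a direct check. Below, $e$ is the all-ones vector and $e_i$ is the $i$th unit vector.

**Theorem 4.2.** *For any $1/m\le s\le1$ and $0<\rho\le1$, there is a two-stage instance with these parameters that satisfies the hypotheses of Theorem 4.1 and has $z_{\mathcal A}=(1+\rho/s)z_{\rm Stoch}>0$.*

*Proof.* Let $\Delta=\{t\in[0,1]^m:e^Tt\le sm\}$, and suppose that $a\in\Delta$ has symmetry $\alpha$. Reflecting $e_i\in\Delta$ gives $(1+\alpha)a_i\ge\alpha$, and reflecting $0$ gives $(1+\alpha)e^Ta\le sm$. Hence $\alpha\le s$. The point $a=\frac{s}{1+s}e$ attains this value, because $a+s(a-t)=s(e-t)\in\Delta$ for all $t\in\Delta$.

Translation and scaling preserve symmetry. So $\mathcal U=(1-\rho)e+\rho(1+1/s)\Delta$ has symmetry $s$, attained at $e$. Its coordinatewise minimum is $(1-\rho)e$, so its translation factor is $\rho$. Its coordinatewise maximum is $\tau e$. Take $A=0$, $c=0$, $B_1=I$, $d_1=e$, $Y_1=\mathbb R^m_+$ and any measure on $\mathcal U$ with mean $e$. The policy $y_1(b)=b$ is optimal, so $z_{\rm Stoch}=m$, whereas $z_{\mathcal A}=\tau m$. $\square$

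## 5. Multi-stage adaptive problem.

Here we evaluate a policy at the points of symmetry, as in [4, Section 6.2].

**5.1 Right hand side uncertainty.**

**Theorem 5.1.** *If $z_{\rm Adapt}$ is finite, then $\min\{\max_Pf_P(w):w\in W,\ Mw\ge Lh\}$ is attained by a plan that is feasible for every realization and has worst-case cost at most $(1+\rho/s)z_{\rm Adapt}$.*

*Proof.* Take a feasible policy with worst-case cost $z<\infty$. The plan $w(u)$ covers $u$, and $f_P(w(u))\le z$ for every $P$. By (4.2), the plan $\tau w(u)$ covers $h$, and it costs at most $\tau z$ on every path. The problem is a linear program after adding one variable for the maximum. Its feasible points are feasible policies, so it is bounded below by $z_{\rm Adapt}$ and attains its minimum. $\square$

**5.2 RHS and cost uncertainty.** Now let each $\mathcal U_v$ be a compact convex set of nonnegative pairs $(b,d)$, so that $d_k$ is observed together with $b_k$. Superscripts denote the two parts of $u$ and $h$.

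**Theorem 5.2.** *Suppose that the optimal worst-case cost is finite, that every $Y_k$ is a nonnegative orthant, and that $c^Tx\ge0$ on $X$. Then a linear program yields a plan that is feasible for every realization and has worst-case cost at most $(1+\rho/s)^2$ times the optimum.*

*Proof.* Minimize $\max_P\big(c^Tx+\sum_k(h^d_{v_k})^Ty_{P[k]}\big)$ over the plans that cover $h^b$. By the sign conditions, this objective is nonnegative and bounds the worst-case cost from above. Take a feasible policy with worst-case cost $z<\infty$, and write $w(u)=(x,(y_Q)_Q)$. By (4.2), the plan $\tau w(u)$ covers $h^b$, and its objective on path $P$ is at most

$$\tau c^Tx+\tau^2\sum_k(u^d_{v_k})^Ty_{P[k]}\ \le\ \tau^2z .$$

The program is feasible and bounded below, so it attains its minimum. $\square$

The statement of [4, Theorem 6.2] has no sign conditions, but some are needed. Consider a two-stage problem with $A=0$, $c=0$, two free second-stage variables, and constraints $y_1\ge b_1$ and $y_1+y_2\ge b_2$. Let

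$$\mathcal U=\{(b_1,b_2,d_1,d_2)=(t,\,0,\,2-2t,\,1):\ 0\le t\le1\}.$$

Then $s=\rho=1$, so $\tau^2=4$. The policy $y=(t,-t)$ costs $t(1-2t)\le1/8$. A static solution needs $y_1\ge1$, so at $t=0$ it costs $2y_1+y_2\ge y_1\ge1$, which exceeds $4\cdot\frac18$.

## 6. Extensions.

The same plans handle the extensions in [4, Sections 7 and 8]. In each case below, every feasible policy yields a plan that is feasible for every realization and costs at most the stated multiple of the policy's cost. We make no claim about running time or attainment here.

**6.1 General cones.** Let $\mathcal K$ be a closed convex cone containing every $\mathcal U_v$, and let only the right-hand sides be uncertain. Use the order $\succeq$ of $\mathcal K$ in (2.1), in the definition of $\rho_v$ and in the assumption on the means. The derivation of (4.2) gives $\tau u_v\succeq b$ for all $b\in\mathcal U_v$. Sums and expectations preserve $\succeq$, so $\bar w$ covers $\tau u$ in the stochastic problem and $\tau w(u)$ covers it in the adaptive problem. The multiple is again $\tau$.

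**6.2 Integer variables.** Suppose that some first-stage variables of the stochastic problem, or some variables in any stages of the adaptive problem, must be integers. Those coordinates of $\mathbb E\,w(\xi)$, respectively $w(u)$, are integers. Scaling by $\lceil\tau\rceil$ in place of $\tau$ keeps them integral and still covers $h$. The multiple is $\lceil\tau\rceil$, or $\lceil\tau\rceil\tau$ under the hypotheses of Theorem 5.2.

## 7. Conclusions.

For a fixed table of right-hand sides, a fully-adaptable policy is already finitely adaptable. This reduces the multi-stage bound of [4] to a statement about one finite linear system, where it follows from $h\le\tau u$ and linearity of expectation.

## References

[1] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

[2] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

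[3] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2):284–305, 2010.

[4] D. Bertsimas, V. Goyal, and X. A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36(1):24–54, 2011. Statements and numbering are cited from the authors' manuscript.

[5] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801, 2010.

[6] A. Madansky. Inequalities for stochastic linear programming problems. *Management Science*, 6(2):197–204, 1960.

[7] R. Motwani and P. Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

[8] S. Thomä, G. Walther, and M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403, 2022.

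[9] S. E. Wright. Primal-dual aggregation and disaggregation for stochastic linear programs. *Mathematics of Operations Research*, 19(4):893–908, 1994.
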